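# Correcting the Past: The Sample Complexity of Risk Prediction in a Better World

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Reingold and Rothblum asked when real-world outcomes suffice to learn a predictor that is multicalibrated for a better world. Their corrections alter a person's chance of success and leave the person's features alone. We study corrections to earlier events, which change the features too. A world is a causal model on a known graph, possibly with unobserved confounders. Its mechanisms are arbitrary, except that they stay within a constant factor of known reference distributions. A correction replaces some mechanisms by lotteries.

We determine the sample complexity of every such correction up to a square. Treat two mechanisms as confounded whenever the variables they share take more than $k$ bits to write down. Let $\kappa$ be the least $k$ for which the corrected risk is still identifiable. Then $O(2^\kappa\log(2|\mathcal C|))$ samples suffice for multicalibration on a collection $\mathcal C$. For uniform references and a small constant error, $\Omega(2^{\kappa/2})$ samples are necessary, even for accuracy on one set. Neither exponent can be improved. The constants depend on the number of variables, the positivity constant and the accuracy, but not on the lengths of the variables.

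**Keywords and phrases** Algorithmic Fairness, Multicalibration, Causal Inference, Identifiability, Sample Complexity

## 1 Introduction

The record on which a person is scored was produced by earlier events: admission to a school, access to credit, a first job. Had those opportunities been allocated differently, the record would be different, and so would its relation to success.

Dwork, Reingold and Rothblum [3] distinguish this influence of the past from the influence of the future environment. They study transformations $\tau$ of the success probability $p^*(x)$, with the distribution of the features $x$ held fixed. They show that one can learn a predictor that is multicalibrated with respect to $\tau(p^*)$ exactly when $\tau$ is robust to replacing $p^*$ by a random Boolean instantiation.

This paper treats the past. Which corrections to earlier events allow us to predict risk in the resulting world, and how much real-world data does this take?

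**Corrections of the past.** We describe a life by a fixed number of variables, each of which may be a long string. Each variable is generated from its parents in a known causal graph by an unknown mechanism. Some mechanisms share hidden causes. In the better world, a designated set of variables is assigned by lottery, and the effects propagate through the other mechanisms. We want to predict a Boolean outcome from a designated set of features, with multicalibration [6] measured in the better world.

We assume *positivity*: each mechanism stays within a constant factor of a known reference distribution. We assume no smoothness and no bound on the complexity of a mechanism.

**Identification is not enough.** Causal inference has a complete answer when the real-world distribution is known exactly [7, 14, 16, 17]. The corrected risk is then called *identifiable* if that distribution determines it. But identification formulas condition on exact values of variables, and long values do not recur in a sample.

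Random instantiations explain what goes wrong. Suppose that two mechanisms both involve a long string $x$. They can both consult a random table at position $x$. Until $x$ recurs, the table entry behaves like a hidden common cause, although $x$ itself is observed.

**The width of a correction.** The *family* of a variable consists of the variable and its parents. The *overlap* of two variables is the number of bits in the intersection of their families. Let $G_k$ be the causal graph with a hidden common cause added for every pair whose overlap exceeds $k$. The *width* $\kappa$ is the least $k$ such that the corrected risk is identifiable in $G_k$. It can be computed in polynomial time.

**A characterization.** Our main result says that shared tables are the only obstacle beyond identifiability.

▶ **Theorem 1** (Main Theorem – informal). *Fix the number of variables, the positivity constant and a small accuracy parameter. A correction of width $\kappa$ admits a $\mathcal C$-multicalibrated learning algorithm with $O(2^\kappa\log(2|\mathcal C|))$ samples. For uniform references, multiaccuracy on a single set requires $\Omega(2^{\kappa/2})$ samples.*

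The gap cannot be closed in terms of $\kappa$: one graph attains the lower bound, and another approaches the upper exponent. The theorem also tells us exactly when the sample size can be independent of the lengths of the variables (Corollary 6). When the only features are Boolean corrected variables, it gives the sample complexity, up to a square, of estimating a causal effect in an arbitrary graph.

The upper bound depends on *pairwise* overlaps, which may be far smaller than the families. For example, let $r$ Boolean decisions be confounded with each other. Decision $i$ reads an independent $d$-bit record $X_i$, and the outcome reads all decisions and all records. To correct the decisions by covariate adjustment, one stratifies on $2^{rd}$ values. The width, however, is $d+1$, so $O(2^d)$ samples suffice for every fixed $r$.

The dichotomy of [3] fits into the same picture. A non-affine transformation of the outcome's probability makes the overlap of the outcome's mechanism *with itself* count towards the width (Corollary 14).

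For necessity, we build two Boolean worlds that agree before the correction and disagree after it. We then implement their hidden causes by random tables.

For sufficiency, we cannot evaluate an identification formula, since its factors may be unlearnable. We instead fit any world that passes a small family of tests. The main step shows that this weak agreement survives both multiplication and division by an unknown factor, provided the factors involved have small overlaps. The result concerns samples only: the constants are very large, and we make no claim about running time.

**On related work.** Causal descriptions of a fair world appear in [10, 12]. The identification criterion and the factorization identities that we use come from [7, 14, 16, 17]. Our Boolean worlds are a variant of the parity constructions of Shpitser and Pearl [14].

Robins and Ritov [13] showed that adjustment for a high-dimensional covariate cannot be carried out uniformly without further assumptions. Zeng, Balakrishnan, Han and Kennedy [19] give minimax bounds for that graph with a discrete covariate. Maclaurin and Nicholson [11] emphasize the general gap between identification and estimation. For general graphs, Bhattacharyya et al. [1] learn identifiable distributions in statistical distance, with sample size exponential in the in-degree and in the size of the confounded components. Jung, Tian and Bareinboim [8] give estimators that rely on accurate estimates of nuisance functions. We know of no earlier graph parameter that bounds the sample complexity from both sides for every graph and all variable lengths.

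Our upper bound borrows the iterated Cauchy–Schwarz argument from hypergraph regularity [5, 15]. It also uses minimum-distance estimation [18], and boosting against tests more complex than the current hypothesis [2, 4]. Using multicalibration to withstand an unknown reweighting is due to Kim et al. [9].

## 2 Preliminaries, Setup and Definitions

**Notation.** A *causal graph* $G$ has a vertex set $V$ of size $\nu$, acyclic directed edges, and bidirected edges. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{fam}(v)=\{v\}\cup\mathrm{pa}(v)$. Variable $v$ takes a value $x_v\in\{0,1\}^{d_v}$, where $d_v\ge1$. For $F\subseteq V$, let $x_F=(x_v)_{v\in F}$ and $d(F)=\sum_{v\in F}d_v$.

Each variable has a known *reference distribution* $\mu_v$, and $\mu$ is their product. Densities and expectations over $x$ refer to $\mu$ unless we say otherwise.

Fix $\eta\in(0,1/4]$. A *world* on $G$ has an independent, finitely supported hidden variable $U_e$ for each bidirected edge $e$. For each vertex it has a *mechanism*
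$$f_v\big(x_v\mid x_{\mathrm{pa}(v)},(U_e)_{e\ni v}\big)\in[\eta,1/\eta],$$
which is a conditional density with respect to $\mu_v$. For $C\subseteq V$, put
$$Q_C(x)=\mathbf E_U\prod_{v\in C}f_v .$$
The learner knows $G$, $\mu$ and $\eta$, and receives independent samples with density $Q_V$.

Two identities follow from the definition:
$$Q_{C\setminus\{v\}}=\mathbf E_{x_v}Q_C\quad\text{if $v\in C$ has no child in $C$,}\tag{1}$$
$$Q_{C\cup C'}=Q_CQ_{C'}\quad\text{if $C$ and $C'$ are separated.}\tag{2}$$
Here two sets are *separated* if they are disjoint and no bidirected edge joins them. By (1), every $Q_C$ is a probability density.

### 2.1 Multicalibration and Multiaccuracy

The *outcome* is a childless vertex $o$ with $d_o=1$ and uniform reference. The *features* are a set $Z\subseteq V\setminus\{o\}$, and we write $z=x_Z$. A *predictor* maps $z$ to $q(z)\in[0,1]$.

▶ **Definition 2** (Multiaccuracy and multicalibration [6]). *Fix a distribution of $(z,x_o)$ and a finite collection $\mathcal C$ of sets of feature values. The following conditions range over all $S\in\mathcal C$ with $\Pr[S]\ge\gamma$.*

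- *The predictor $q$ is $(\mathcal C,\alpha,\gamma)$-multiaccurate if $|\mathbf E[x_o-q\mid S]|\le\alpha$.*
- *It is $(\mathcal C,\alpha,\gamma)$-multicalibrated if $|\mathbf E[x_o-q\mid B]|\le\alpha$ for every level set $B$ of $q$ within $S$, except for level sets of total probability at most $\alpha\Pr[S]$.*

Multicalibration with error $\alpha$ implies multiaccuracy with error $2\alpha$.

## 3 Corrective Transformations of the Past

▶ **Definition 3** (Correction). *A correction is a set $A\subseteq Z$. It replaces $f_v$ by $1$ for every $v\in A$. The better world is the resulting distribution, with density $Q_{V\setminus A}$.*

Thus each $v\in A$ is drawn from $\mu_v$, and the predictor sees the value drawn. Conditioning the better world on $x_A=a$ gives the usual intervention $\mathrm{do}(a)$.

### 3.1 Identifiable Corrections

We recall the identification criterion in a convenient form. Let $H$ be any causal graph with the same directed edges as $G$. A set is *reachable* in $H$ if it can be obtained from $V$ by repeating two moves:

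- Delete a vertex that has no child in the current set.
- Split the current set into two sets that are separated in $H$, and keep one.

Let $V^*$ consist of the vertices with a directed path, possibly of length zero, that avoids $A$ and ends in $Z\cup\{o\}$. A *link* is an edge of $H$ inside $V^*$ that is either bidirected or has its tail outside $Z$. Let $R$ be the set of vertices connected to $o$ by links, ignoring directions. The *districts* of $R$ are its connected components under the bidirected edges inside $R$. We call $H$ *good* if every district of $R$ is reachable.

The role of $R$ is as follows. By (1) and (2), the better-world density of $x_{V^*\cup A}$ is $Q_{V^*}=Q_RQ_{V^*\setminus R}$. No variable outside $Z$ occurs in both factors. So the better-world density of $(z,x_o)$ is
$$J(z,x_o)\,K(z),\qquad J=\mathbf E[Q_R\mid z,x_o],\quad K=\mathbf E[Q_{V^*\setminus R}\mid z].\tag{3}$$

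The density $Q_V$ determines $Q_C$ for every reachable $C$ [17]. If $H$ is good, it therefore determines $J$, and with it the corrected risk $\Pr[x_o=1\mid z]$. Claim 7 below proves the converse. Thus goodness is identifiability of the corrected risk. In particular, adding bidirected edges cannot make a graph good.

To check a district $D$, start from $V$. Repeatedly delete vertices outside $D$ that have no child in the current set, and pass to the bidirected component containing $D$. This stops at a set $C\supseteq D$ such that
$$C\text{ is connected by bidirected edges, and each vertex of }C\setminus D\text{ has a child in }C.\tag{4}$$
No move that keeps $D$ can remove a vertex of such a set. So $D$ is reachable exactly when $C=D$.

If $C\ne D$, then $C$ meets $A$. Otherwise (4) would give $C\subseteq V^*$, and $C$ would lie in the district $D$.

### 3.2 Our Goal: Learning the Corrected Risk

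A *$(\mathcal C,\alpha,\beta,\gamma)$-multicalibration learner* receives real-world samples and outputs a predictor. In every world on $G$, with probability at least $1-\beta$, the predictor must be $(\mathcal C,\alpha,\gamma)$-multicalibrated in the corresponding better world. Multiaccuracy learners are defined in the same way.

## 4 The Characterization

▶ **Definition 4** (Width). *For an integer $k\ge0$, let $G_k$ be $G$ with a bidirected edge added between all distinct $u,v$ such that $d(\mathrm{fam}(u)\cap\mathrm{fam}(v))>k$. The width $\kappa$ is the least $k$ for which $G_k$ is good. If there is none, then $\kappa=\infty$.*

▶ **Theorem 5** (Main theorem). *Consider any causal graph on $\nu$ vertices, any variable lengths, and any outcome, features and correction. Worlds have positivity constant $\eta$.*

- *Suppose the references are uniform. There are $c=c(\nu)>0$ and a set $S$ such that every $(\{S\},c,1/3,c)$-multiaccuracy learner uses at least $c\,2^{\kappa/2}$ samples. If $\kappa=\infty$, there is no such learner.*
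- *Suppose $\kappa<\infty$. For any references, any $\mathcal C$ and any $\alpha,\beta,\gamma\in(0,1)$, there is a $(\mathcal C,\alpha,\beta,\gamma)$-multicalibration learner that uses at most $\Lambda\,2^\kappa\log(2|\mathcal C|/\beta)$ samples, where $\Lambda=\Lambda(\nu,\eta,\alpha,\gamma)$.*

▶ **Corollary 6.** *Take uniform references. Let some variables, called rich, have $d$ bits, where $d\to\infty$, and let the others have fixed lengths. Form $G'$ from $G$ by adding a bidirected clique on each rich variable and its children. If $G'$ is good, the sample complexity of multicalibration is bounded independently of $d$. Otherwise it is $\Omega(2^{d/2})$ at some constant accuracy.*

Indeed, $G_k$ contains $G'$ for $k<d$. It equals $G'$ if, in addition, $k$ is at least the total length of the other variables. So $\kappa$ is bounded in the first case and at least $d$ in the second.

**Proof of Theorem 5.**

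### Direction I: Large width ⇒ many samples

Let $H=G_{\kappa-1}$ if $1\le\kappa<\infty$, and let $H=G$ if $\kappa=\infty$. Then $H$ is not good. (For $\kappa=0$ the bound says only that some data is needed, which is clear.) We first work on $H$, with a single sign $b_v\in\{\pm1\}$ at each vertex and $x_o=(1+b_o)/2$. Let $S$ be the event that $b_v=1$ for all $v\in Z$.

▷ **Claim 7.** There are two worlds on $H$, with mechanisms in $[1/4,2]$, that have the same real-world distribution. Their better worlds give the same probability to $S$, but their values of $\Pr[S,\ x_o=1]$ differ by at least $2\delta$, where $\delta=\delta(\nu)>0$.

*Proof.* Take an unreachable district $D$ and a set $C\supsetneq D$ as in (4). We first arrange for a signal at $D$ to affect the outcome. We then make that signal cancel in the real world.

*Step 1: a route to the outcome.* Consider simple paths of links from $D$ to $o$ that have only their first vertex in $D$. A *fork* is a vertex that is the tail of two links of the path. Choose a path with the fewest forks, and call its first vertex $v_0$.

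Each $u\in V^*\setminus(Z\cup\{o\})$ has a child in $V^*$. Choose one and call it $\mathrm{ch}(u)$. If $u$ is the tail of exactly one link of the path, choose the head of that link. Let $W$ be the smallest set that contains $D$ and the non-fork vertices of the path, and is closed under $\mathrm{ch}$.

The set $W$ contains no fork. Otherwise, take a shortest sequence $u_0,u_1=\mathrm{ch}(u_0),\dots,u_j$ that starts in $D$ or at a non-fork vertex of the path, and ends at a fork. Its interior avoids both $D$ and the path. The vertex $u_0$ is not the tail of a link of the path, since $u_1$ would then be a non-fork vertex of the path.

If $u_0$ is on the path, use the sequence in place of the portion between $u_0$ and $u_j$. If not, use it in place of the portion before $u_j$. This removes the fork at $u_j$ and creates none, a contradiction.

Give each bidirected link of the path an independent uniform hidden sign. For $v\in W$, let $\chi_v$ be the product of:

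- its own sign $b_v$;
- the signs $b_u$ of all $u\in W$ with $\mathrm{ch}(u)=v$;
- the signs of the forks next to $v$ on the path;
- the hidden signs of the path's bidirected links at $v$.

Apart from $b_o$ and the signs of features, every sign that occurs does so exactly twice. Hence
$$\prod_{v\in W}\chi_v=b_o\prod_{v\in W\cap Z}b_v.\tag{5}$$

Set $g_v=1+\chi_v/2$ for $v\in W\setminus D$, and $g_v=1$ for all other $v$. In particular, $g_v=1$ on $A$ and on $D$. Define
$$\Xi=\prod_{v\in D}\chi_v\prod_{v\notin D}g_v.$$
With expectations over uniform signs, we claim that
$$\mathbf E[1_S\,\Xi]=0,\qquad \mathbf E[1_S\,b_o\,\Xi]\ge4^{-\nu}.\tag{6}$$

For the first statement, negate $b_o$, the hidden signs on the path, and the sign of every vertex that is a tail on the path. This negates $\chi_{v_0}$ and preserves every other $\chi_v$. It changes no feature, so it preserves $S$ and negates $\Xi$.

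For the second, write $1_S=\prod_{v\in Z}(1+b_v)/2$ and expand. All coefficients are nonnegative, and each monomial has expectation $0$ or $1$. By (5), one constant monomial has coefficient $2^{-|Z|-|W\setminus D|}$.

*Step 2: cancellation in the real world.* Choose spanning trees of bidirected edges for $C$ and for $D$. For each $y\in\{\pm1\}^{C\setminus D}$, place fresh independent uniform hidden signs on the edges of the tree of $C$. Let $s_v^y$ be the product of those at $v$. Place one further set of signs on the tree of $D$, with products $s'_v$. An empty product equals $1$.

Assign each $u\in C\setminus D$ to one of its children in $C$. Let $I_v^y$ indicate that $b_u=y_u$ for all $u$ assigned to $v$.

Put $\lambda=2^{-\nu-3}$. The two worlds, labeled $+$ and $-$, have the mechanisms
$$f_v=\begin{cases}
g_v & v\notin C,\\[2pt]
g_v+\lambda\sum_y s_v^y\,I_v^y\,y_vb_v\;g_v|_{b_v=y_v} & v\in C\setminus D,\\[2pt]
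1+\lambda\chi_v\big(\sum_y s_v^yI_v^y+s'_v\big) & v\in D\setminus\{v_0\},\\[2pt]
1\pm\lambda\chi_v\big(\sum_y s_v^yI_v^y-\lambda^{|C\setminus D|}s'_v\big) & v=v_0.
\end{cases}$$
Each lies in $[1/4,2]$, averages to $1$ over $b_v$, and uses only inputs allowed by $H$.

Expand $\prod_v f_v$ and average over the signs on the trees. A nonempty proper subset of the vertices of a tree has an edge leaving it. So a term survives only if each set of signs is used at all the vertices of its tree or at none. Every tree contains $v_0$, so at most one set of signs is used. The surviving terms are:

- $\prod_v g_v$, when no set is used;
- $\pm\lambda^{|C|}\,1[b_{C\setminus D}=y]\,\Xi$, from the signs indexed by $y$;
- $\mp\lambda^{|C|}\,\Xi$, from the signs on the tree of $D$.

Summed over $y$, the terms of the second kind cancel the third. The real-world distributions therefore agree.

The correction sets $f_v=1$ at some vertex of $C\setminus D$, because $C$ meets $A$ and $D$ does not. This removes the terms of the second kind and preserves the others. The better-world densities are thus $\prod_v g_v\mp\lambda^{|C|}\Xi$, averaged over the hidden signs on the path. By (6), the claim holds with $\delta=\lambda^\nu4^{-\nu}/2$. ◁

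**From hidden causes to random tables.** Write $x_v$ as a sign $b_v$ followed by an *address* of $d_v-1$ bits. Each mechanism draws its address uniformly, and then draws its sign as in Claim 7.

The bidirected edges of $G$ keep their hidden variables. For each additional edge $e=\{u,v\}$ of $H$, draw a table of independent copies of $U_e$, indexed by the addresses of the variables in $\mathrm{fam}(u)\cap\mathrm{fam}(v)$. Both mechanisms use the indexed entry in place of $U_e$.

Once the tables are fixed, this is a world on $G$. In its better world, $S$ has probability at least $8^{-\nu}$. There are at most $\nu^2$ tables, and each has at least $N=2^{\kappa-\nu}$ entries. If $\kappa=\infty$, there are no tables and the error terms below vanish.

Run a learner on $n\ge1$ samples, in the $+$ or the $-$ world with random tables. With probability at least $1-\nu^2n^2/N$, no entry is used twice. This event depends only on the addresses. Conditioned on it, the samples have the same distribution in both experiments, by Claim 7.

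For a fixed predictor $q$, let $\rho_\pm(q)$ be the better-world expectation of $1_S(x_o-q)$, averaged over the tables. Under this averaging, the addresses are independent of the signs. On $S$, the predictor depends only on addresses. Claim 7 therefore gives $|\rho_+(q)-\rho_-(q)|\ge2\delta$ for every $q$.

Now let $q$ be the learner's output. Condition on its coins, its sample and the entries that the sample used. The other entries remain independent. Changing one entry in a table of size $N'$ changes the actual better-world expectation of $1_S(x_o-q)$ by at most $2/N'$. That expectation thus has conditional variance at most $\nu^2/N$, and its conditional mean is within $2\nu^2n/N$ of $\rho_\pm(q)$.

Suppose $n\le c\,2^{\kappa/2}$, with $c\le\min(\delta/4,8^{-\nu})$ sufficiently small. By Chebyshev's inequality, the actual expectation is within $\delta/2$ of $\rho_\pm(q)$ with probability at least $0.95$. A successful learner then has $|\rho_\pm(q)|<\delta$ with probability above $0.6$ in experiment $\pm$. These two events are disjoint, while the two distributions of $q$ are within statistical distance $0.05$. This is a contradiction.

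### Direction II: Small width ⇒ few samples

From now on, "separated", "reachable" and $R$ refer to the good graph $G_\kappa$. Identities (1)–(3) still hold, since every world on $G$ is a world on $G_\kappa$.

Call $F\subseteq V$ *light* if $d(F)\le\kappa$, and let $\mathcal L$ be the collection of light sets. Let $\mathcal K_C$ consist of the light sets and all subsets of the families of vertices in $C$. These collections are closed under taking subsets. By the definition of $G_\kappa$,
$$\mathcal K_C\cap\mathcal K_{C'}=\mathcal L\quad\text{whenever $C$ and $C'$ are separated.}\tag{7}$$

**The tests.** Fix a function $T(x)$ that is known to the learner and takes at most $L$ values. It will encode the current predictor and a set to be audited. Let $\omega=(\omega^1,\omega^2,\dots)$ be independent draws from $\mu$, independent of $x$. Expectations now range over both $\omega$ and $x$.

An *$m$-slice* of $T$ is obtained by either keeping each argument $x_v$ or replacing it by one of $\omega^1_v,\dots,\omega^m_v$. There are $(m+1)^\nu$ slices, including $T$ itself.

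A *test of level $m\ge1$* is a function $t(\omega,x)\in[-1,1]$ that uses only $\omega^1,\dots,\omega^m$ from $\omega$. For each fixed $\omega$, it must be a function of:

- the values of the $m$-slices at $x$; and
- $m$ Boolean functions of $x_F$ for each light set $F$.

All these functions may be chosen according to $\omega$. Any $[-1,1]$-valued function of two tests, of levels $m$ and $m'$, is a test of level $m+m'$. Define the seminorms
$$\|\Delta\|_m=\sup_{t\text{ of level }m}\mathbf E[\Delta\, t].$$

If $g$ uses only $\omega^1,\dots,\omega^m$, its *restriction to $F$* is
$$g^F(\omega,x)=g\big(\omega;\,x_F,\,\omega^{m+1}_{V\setminus F}\big).$$
The restriction of a test of level $m$ is a test of level $m+1$.

For a collection $\mathcal K$ that is closed under subsets, let $\mathcal A_m(\mathcal K)$ be the convex hull of the products
$$t\cdot\prod_{F\in\mathcal K}h_F(\omega^1,\dots,\omega^m,x_F),$$
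where $t$ has level $m$ and $|h_F|\le1$. Levels add when such functions are multiplied. Note that $\eta^\nu Q_C\in\mathcal A_1(\mathcal K_C)$.

The next two claims let us multiply and divide by functions that we cannot learn. In both, $\mathcal K$ and $\mathcal K'$ are closed under subsets, and $\mathcal K\cap\mathcal K'=\mathcal L$. Put $\sigma=2\cdot5^{2^\nu}$ and $\theta=2^{-2^\nu}$.

▷ **Claim 8** (Multiplication). If $\Delta\in\mathcal A_m(\mathcal K)$ and $\Theta\in\mathcal A_m(\mathcal K')$, then $|\mathbf E[\Delta\Theta]|\le\|\Delta\|_{\sigma m}^{\theta}$.

*Proof.* List $\mathcal K'\setminus\mathcal L$ as $F_1,\dots,F_r$ in nondecreasing order of cardinality. Let $\mathcal L_j=\mathcal L\cup\{F_1,\dots,F_j\}$. Let $a_j(\ell)$ be the supremum of $|\mathbf E[\Delta\Psi]|$ over $\Psi\in\mathcal A_\ell(\mathcal L_j)$. We show that
$$a_j(\ell)^2\le a_{j-1}(5\ell)\qquad(\ell\ge m).\tag{8}$$

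Write $F=F_j$. By convexity, it suffices to consider $h_F\Psi$ with $\Psi\in\mathcal A_\ell(\mathcal L_{j-1})$. Use $\omega^{\ell+1}$ for restrictions. By Cauchy–Schwarz,
$$\big(\mathbf E[\Delta\Psi h_F]\big)^2\le\mathbf E\Big[\big(\mathbf E[\Delta\Psi\mid\omega,x_F]\big)^2\Big]=\mathbf E\big[\Delta\cdot\Psi\,\Delta^F\Psi^F\big].$$

No set $I\in\mathcal K\cup\mathcal L_{j-1}$ contains $F$, because both collections are closed under subsets and neither contains $F$. Restriction therefore turns a function of $x_I$ into a function on the proper subset $I\cap F$ of $F$. This subset belongs to $\mathcal L_{j-1}$. So $\Delta^F$ and $\Psi^F$ both lie in $\mathcal A_{\ell+1}(\mathcal L_{j-1})$, and $\Psi\Delta^F\Psi^F$ lies in $\mathcal A_{3\ell+2}(\mathcal L_{j-1})$. This proves (8).

Every $[-1,1]$-valued function on a light set is an average of $\pm1$-valued ones. Hence $a_0(\ell)\le\|\Delta\|_{\ell+1}$. Iterate (8), and use $r\le2^\nu$ and $|\Delta|\le1$. ◁

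▷ **Claim 9** (Division). For all $m$ and all $\varepsilon,\rho>0$, there are $M$ and $\delta>0$, depending only on $\nu,m,\varepsilon,\rho$, with the following property. If $\Delta\in\mathcal A_1(\mathcal K)$, $\Theta\in\mathcal A_1(\mathcal K')$, $\Theta\ge\rho$ and $\|\Delta\Theta\|_M\le\delta$, then $\|\Delta\|_m\le\varepsilon$.

*Proof.* Fix a small $\xi>0$. We approximate $\Delta$ by a test $\varphi$ of level $\ell$, starting from $\varphi=0$ and $\ell=m$.

While $\|\Delta-\varphi\|_{\sigma(\ell+1)}>\xi$, take a test $t$ that witnesses this. Replace $\varphi$ by $\varphi+\xi t$, clipped to $[-1,1]$, and increase $\ell$ by $\sigma(\ell+1)$. Each update lowers $\mathbf E[(\Delta-\varphi)^2]$ by at least $\xi^2$. So the process stops with $\ell\le M$, for some $M=M(\nu,m,\xi)$.

Apply Claim 8 to $(\Delta-\varphi)/2\in\mathcal A_{\ell+1}(\mathcal K)$ and $\Theta\varphi\in\mathcal A_{\ell+1}(\mathcal K')$. This gives
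$$\rho\,\mathbf E[\varphi^2]\le\mathbf E[\Theta\varphi^2]=\mathbf E[\Delta\Theta\varphi]-\mathbf E[(\Delta-\varphi)\Theta\varphi]\le\delta+2\xi^\theta.$$
Hence $\|\Delta\|_m\le\xi+\sqrt{(\delta+2\xi^\theta)/\rho}$, which is at most $\varepsilon$ for small $\xi$ and $\delta$. ◁

We can now follow the identification procedure using only these seminorms.

▷ **Claim 10** (Stable identification). For all $m$ and $\varepsilon>0$, there are $M$ and $\delta>0$, depending only on $\nu,\eta,m,\varepsilon$, such that any two worlds $Q,\widehat Q$ on $G$ satisfy
$$\|Q_V-\widehat Q_V\|_M\le\delta\quad\Longrightarrow\quad\|Q_R-\widehat Q_R\|_m\le\varepsilon.$$

*Proof.* Call $C$ *stable* if the statement holds with $C$ in place of $R$. Both $V$ and $\emptyset$ are stable. Write $\Delta_C=Q_C-\widehat Q_C$.

Deleting a vertex $v$ with no child in $C$ preserves stability. Indeed, (1) gives $\mathbf E[\Delta_{C\setminus\{v\}}\,t]=\mathbf E[\Delta_C\,t^{V\setminus\{v\}}]$, so $\|\Delta_{C\setminus\{v\}}\|_m\le\|\Delta_C\|_{m+1}$.

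Next, let $C$ and $C'$ be separated. We show that *if two of $C$, $C'$ and $C\cup C'$ are stable, so is the third.* By (2),
$$\Delta_{C\cup C'}=\Delta_C\,Q_{C'}+\Delta_{C'}\,\widehat Q_C.\tag{9}$$
By (7), Claim 8 applies to $\eta^\nu\Delta_C/2$ and $\eta^\nu Q_{C'}t$, for any test $t$ of level $m$. It yields
$$\|\Delta_CQ_{C'}\|_m\le2\eta^{-2\nu}\|\Delta_C\|_{\sigma(m+1)}^\theta .$$
The analogous bound holds for the last term of (9). So if $C$ and $C'$ are stable, their union is stable.

Suppose instead that $C'$ and the union are stable. Then (9) makes $\Delta_CQ_{C'}$ as small as we like at any given level. Claim 9, with $\Delta=\eta^\nu\Delta_C/2$, $\Theta=\eta^\nu Q_{C'}$ and $\rho=\eta^{2\nu}$, shows that $C$ is stable. The remaining case is symmetric.

Now let a stable set be split into separated sets $C$ and $C'$. Order it topologically. Each initial segment $I$ is stable, by deletion. By induction on $|I|$, both $I\cap C$ and $I\cap C'$ are stable: adding a vertex leaves one of them unchanged, and the rule above gives the other. So splitting preserves stability.

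All reachable sets, and hence all districts of $R$, are therefore stable. The districts are pairwise separated, so their union $R$ is stable. The number of steps in this argument is bounded in terms of $\nu$, which gives the stated dependence of $M$ and $\delta$. ◁

▷ **Claim 11** (Estimation). From $O(2^\kappa)$ samples, one can find a world $\widehat Q$ such that $\|Q_R-\widehat Q_R\|_m\le\varepsilon$ with probability at least $9/10$. The constant depends only on $\nu,\eta,m,\varepsilon,L$.

*Proof.* Take $M$ and $\delta$ from Claim 10. For distributions $P,P'$ of $x$, define
$$\mathrm{dist}(P,P')=\mathbf E_\omega\sup_{t\text{ of level }M}\big(\mathbf E_{x\sim P}\,t-\mathbf E_{x\sim P'}\,t\big).$$
This is a pseudometric that the learner can evaluate. On two worlds it equals $\|Q_V-\widehat Q_V\|_M$.

For fixed $\omega$, every test of level $M$ is an average of $\pm1$-valued tests of that level. The binary logarithm of the number of these is at most
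$$M2^\nu2^\kappa+L^{(M+1)^\nu}2^{M2^\nu}=O(2^\kappa).$$
The first term counts the Boolean functions on light sets, and the second counts the ways to combine them with the slices.

By Hoeffding's inequality and a union bound, the empirical distribution of $n$ samples has expected distance $O(\sqrt{2^\kappa/n})$ from the real world. For a suitable $n=O(2^\kappa)$, the distance is at most $\delta/3$ with probability $9/10$. Output any world within distance $\delta/3$ of the empirical distribution, or an arbitrary world if there is none. Claim 10 completes the proof. ◁

In particular, for any known $g(x)\in[-1,1]$, we can estimate $\mathbf E[gQ_R]$ to any fixed accuracy with $O(2^\kappa\log(2/\beta))$ samples and failure probability $\beta$. To do so, let $T$ be a rounding of $g$, and take the median of independent estimates $\mathbf E[T\widehat Q_R]$.

**From estimation to multicalibration.** The factor $K$ in (3) need not even be identifiable. Even so, any error in the better world can be exposed using $Q_R$ alone.

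▷ **Claim 12** (Auditing). For $\varepsilon\in(0,1)$, put $\xi=\frac18(\eta^{2\nu}\varepsilon/2)^{1/\theta}$. There is an auditor that takes a predictor $q$, a set $B$ of feature values, and $O(2^\kappa\log(2/\beta))$ samples. The constant depends only on $\nu,\eta,\varepsilon$. The auditor either passes or returns a function $t(z)\in[-1,1]$. With probability at least $1-\beta$:

- if it passes, then $|\mathbf E[1_B(x_o-q)JK]|\le\varepsilon$;
- if it returns $t$, then $\mathbf E[1_B(x_o-q)\,t\,Q_R]\ge\xi$.

*Proof.* Round $q$ to a predictor $q'$ with $O(1/\xi)$ values and $|q-q'|\le\xi$. Take $T=(q',1_B,x_o)$, and let
$$\Delta(z)=\mathbf E[1_B(x_o-q')Q_R\mid z].$$
This is an average over fixed values of the variables outside $Z$. Hence $\eta^\nu\Delta\in\mathcal A_1(\mathcal K_R)$. In the same way, $\eta^\nu K\in\mathcal A_1(\mathcal K_{V^*\setminus R})$.

Suppose that $|\mathbf E[1_B(x_o-q)JK]|>\varepsilon$. Then $|\mathbf E[\Delta K]|\ge\varepsilon/2$. Since $R$ and $V^*\setminus R$ are separated, Claim 8 gives $\|\Delta\|_\sigma\ge8\xi$.

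The auditor generates a candidate as follows. It obtains $\widehat Q$ from Claim 11, and defines $\widehat\Delta$ with $\widehat Q_R$ in place of $Q_R$. If $t$ has level $\sigma$, then $1_B(x_o-q')t^Z$ has level $\sigma+2$. So we can ensure, with probability $9/10$, that
$$\|\Delta-\widehat\Delta\|_\sigma\le\|Q_R-\widehat Q_R\|_{\sigma+2}\le\xi.$$
The auditor then draws $\omega$ and chooses a test of level $\sigma$ that maximizes $\mathbf E_x[\widehat\Delta\,t]$. It averages this test over the variables outside $Z$.

Given the displayed event, the candidate's correlation $\mathbf E_x[\Delta t]$ has mean at least $\|\widehat\Delta\|_\sigma-\xi\ge6\xi$ over $\omega$. It never exceeds $\mathbf E|\Delta|\le1$. So it is at least $5\xi$ with probability at least $\xi$. In that case $\mathbf E[1_B(x_o-q)\,t\,Q_R]\ge4\xi$.

The auditor generates $O(\xi^{-1}\log(2/\beta))$ independent candidates. On one fresh sample, it estimates this last expectation for all of them to within $\xi$, using the remark after Claim 11 and a union bound. It returns a candidate whose estimate is at least $2\xi$, and passes if there is none. ◁

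---

**Algorithm 1** Multicalibration after a correction.

Set $r=\lceil1/\alpha\rceil$ and $\varepsilon=\alpha^2\gamma/(2r+2)$. Take $\xi$ from Claim 12. Start with $q\equiv1/2$, and repeat at most $\lceil\xi^{-2}\rceil+1$ times:

1. Let $\bar q$ be $q$ rounded to the nearest multiple of $1/r$.
2. Draw a fresh sample. Use it to audit $q$ on every set $B=\{z\in S:\bar q(z)=i/r\}$, for $S\in\mathcal C$ and $0\le i\le r$.
3. If all audits pass, output $\bar q$.
4. Otherwise, take a set $B$ whose audit returned some $t$. Replace $q$ by $q+\xi1_Bt$, clipped to $[0,1]$.

---

Give each audit failure probability $\beta$ divided by the maximum number of audits. The total sample size is then $O(2^\kappa\log(2|\mathcal C|/\beta))$, and all audits are correct with probability at least $1-\beta$. Assume that they are.

Each update lowers $\mathbf E[(x_o-q)^2Q_R]\in[0,1]$ by at least $\xi^2$, so the algorithm outputs a predictor. Consider a level set $B$ of $\bar q$ within $S$, with better-world probability at least $\alpha\gamma/(r+1)$. By (3) and the final audit, the conditional mean of $x_o-q$ on $B$ is at most $\alpha/2$ in absolute value. Rounding adds at most $\alpha/2$.

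The remaining level sets have total probability at most $\alpha\gamma$. This is at most $\alpha\Pr[S]$ whenever $\Pr[S]\ge\gamma$. Hence $\bar q$ is multicalibrated, and Theorem 5 follows. ◀

### 4.1 Neither Exponent Can Be Improved

The first part below is a standard moment-matching argument; see [19] for finer bounds on that graph.

▶ **Proposition 13.** *Take uniform references.*

1. *There is a graph with $\kappa=d+1$ on which, for every $j\ge1$, multiaccuracy at some constant accuracy requires $\Omega(2^{dj/(j+1)})$ samples.*
2. *There is a graph with $\kappa=2d$ on which multicalibration at any constant accuracy and confidence takes $O(2^d)$ samples.*

*Proof.* (1) Take the edges $X\to a\to o$ and $X\to o$, where $X$ has $d$ bits and $a$ has one. Let $A=Z=\{a\}$. For $k\le d$, the graph $G_k$ contains $a\leftrightarrow o$, so every reachable set containing $o$ also contains $a$. For $k=d+1$, there are no bidirected edges. Hence $\kappa=d+1$.

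Let $X$ be uniform. Given $X=x$, let $a=1$ with probability $\pi_x\in[1/4,3/4]$. Let the probability of success be $1/(8\pi_x)$ when $a=1$, and $1/2$ otherwise. The probabilities of all four values of $(a,o)$ are then affine in $\pi_x$.

Since $1/\pi$ is not a polynomial, there are two distributions on $[1/4,3/4]$ with the same first $j$ moments and different means of $1/\pi$. Draw the $\pi_x$ independently from one or the other. The two experiments agree unless some $x$ occurs $j+1$ times, which has probability at most $n^{j+1}2^{-dj}$. But the corrected risk on $\{a=1\}$ concentrates around two different constants.

(2) Take $d$-bit variables $X_1,X_2$, each a parent of both $Y$ and $o$. Add $a\to Y$ and $a\leftrightarrow o$, where $a$ and $Y$ are Boolean. Let $A=\{a\}$ and $Z=\{a,Y\}$. For $k<2d$, the district of $o$ contains $Y$, and every reachable set containing both also contains $a$. The graph $G_{2d}=G$ is good. Hence $\kappa=2d$.

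Let $P$ be the real-world distribution, and write $x=(x_1,x_2)$. The better-world probability of $(a,y,x_o)$ is
$$\sum_x\frac{P(x,a,y)\,P(x,x_o)}{2\,P(a)\,P(x_1)\,P(x_2)}.$$
With $O(2^d)$ samples, estimate the three marginals in the denominator to small $\ell_1$ error, and clip the estimates to the ranges allowed by positivity. Substituting them changes the sum by at most a constant times that error.

The resulting sum has known weights of size $O(4^d)$. Estimate it by the weighted count of pairs with equal $x$ in two fresh samples of size $n$. This estimate is unbiased, with variance $O(1/n+4^d/n^2)$. So $n=O(2^d)$ gives the corrected risk at all four feature values to any constant accuracy, which implies multicalibration. ◀

### 4.2 Correcting the Future as Well

Suppose that $o$ lies on no bidirected edge of $G$, and let $p(x_{\mathrm{pa}(o)})$ be its probability of success. In addition to correcting $A$, let the better world replace $p$ by $\tau(p)$, as in [3].

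▶ **Corollary 14.** *Let $\tau:[0,1]\to[0,1]$ be continuous and nonconstant. If $\tau$ is affine, Theorem 5 holds with the same $\kappa$. Otherwise it holds with $\max\{\kappa,d(\mathrm{pa}(o))\}$ in place of $\kappa$. The constants may depend on $\tau$, and the lower bound requires $\eta$ to be small enough in terms of $\tau$.*

*Proof.* For the upper bound, relabel the samples. If $\tau$ is affine, draw each new outcome from $\mathrm{Ber}(\tau(x_o))$, as in [3]. Otherwise, use $O(2^{d(\mathrm{pa}(o))}\log(2/\beta))$ separate samples to form an empirical table $\widehat p$ with small $L_1$ error, and draw from $\mathrm{Ber}(\tau(\widehat p))$. In both cases, replace the outcome by a fair coin with small probability, to restore positivity.

The new samples come from a world on $G$. By positivity and uniform continuity, its better world can be made arbitrarily close to the desired one in statistical distance. Run Algorithm 1 with $\varepsilon/2$ in place of $\varepsilon$ to absorb this error.

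For the lower bound, there are three cases.

- If $\tau$ is affine, it multiplies the gap in Claim 7 by its nonzero slope.
- Suppose $\tau$ is not affine and $d(\mathrm{pa}(o))<\kappa$. Then $o$ lies on no bidirected edge of $H$, so $o\notin C$ in Claim 7. Its success probability is $1/4$ or $3/4$ according to a product of its parents' signs. Replace these two values by $p_0,p_1\in(0,1)$ with $\tau(p_0)\ne\tau(p_1)$. The real worlds still agree, and the gap is multiplied by $2(\tau(p_1)-\tau(p_0))$.
- Suppose $\tau$ is not affine and $d(\mathrm{pa}(o))\ge\kappa$. Choose $p_0,p_1\in(0,1)$ with $\tau(\frac{p_0+p_1}2)\ne\frac{\tau(p_0)+\tau(p_1)}2$. Make all other mechanisms uniform, and let $S$ contain all feature values. Compare the constant $p=\frac{p_0+p_1}2$ with a table of independent uniform choices from $\{p_0,p_1\}$, indexed by $x_{\mathrm{pa}(o)}$.

In each case, the random-table argument of Direction I applies. ◀

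For the graph $X\to o$ with $A=\emptyset$, the width is $0$. In that case Corollary 14 recovers, under positivity, the dichotomy of [3] for these transformations. An affine $\tau$ needs a number of samples that is independent of the length of $X$. Any other $\tau$ needs enough samples for individuals to recur.
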